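# Private confidence intervals with coverage accuracy of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct $\varepsilon$-differentially private confidence intervals from black-box access to a non-private estimator. If the estimator has an Edgeworth expansion of order $k$, then for fixed $\varepsilon$ each endpoint has coverage error $\widetilde O(n^{-(k+1)/2})$, and the interval has the same asymptotic length as the non-private normal interval. Already for $k=1$, this improves the $\widetilde O(n^{-1/2})$ guarantee of Chadha, Duchi and Kuditipudi to $\widetilde O(1/n)$, from a subset of their assumptions. The exponent $(k+1)/2$ is optimal among efficient black-box procedures. For the mean of bounded data, we obtain efficient private intervals whose coverage error is zero at every sample size.

## 1 Introduction

A large part of the case for resampling is that it can calibrate a confidence interval more accurately than the central limit theorem does. Studentizing the bootstrap lowers its one-sided coverage error from $n^{-1/2}$ to $n^{-1}$, and iterating it lowers the error further [10]. General-purpose private methods have so far offered only first-order accuracy. We show that privacy is compatible with accuracy of any order, at no first-order cost in length.

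Let $X_1,\dots,X_n$ be i.i.d. from $P$. Let $\theta=\theta(P)$ be a real parameter, with an estimator satisfying $\sqrt n(\hat\theta_n-\theta)\to N(0,\sigma^2)$. Chadha, Duchi and Kuditipudi [3, Theorem 1 and Section 4.2] privatize the bag of little bootstraps and obtain intervals with

$$\mathbb P(\theta\in C_\alpha)=1-\alpha+O\Big(\frac{\log n}{\varepsilon\sqrt n}\Big).\tag{1}$$

They assume a first-order Edgeworth expansion for $\hat\theta_n$, a second expansion for its resampled version, and access to an accurate private estimator. They leave open both higher-order accuracy and the regime in which privacy noise dominates sampling error.

Our approach rests on the fact that a coverage probability is an expectation. Controlling it requires intermediate quantities with small bias, but they may be noisy. We first give a private interval for a bounded mean that has exact coverage. We then apply it to subsample estimates whose bias has been removed by extrapolation. The results are as follows.

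1. For every distribution on $[0,1]$, every $n$ and every $\varepsilon$, Algorithm 1 (ExactMean) has coverage exactly $1-\alpha$. For a fixed nondegenerate distribution, it attains the non-private length whenever $\varepsilon\sqrt n\to\infty$ (Theorem 1).
2. Given only an order-$k$ expansion for $\hat\theta_n$, Algorithm 2 (Extrapolate) attains the non-private length, with coverage error $\widetilde O(\varepsilon^{-(k+2)}n^{-(k+1)/2})$ at each endpoint (Theorem 2). It needs neither a bootstrap expansion nor a private estimator. The exponent of $n$ cannot be improved (Proposition 4).
3. For smooth convex M-estimators, including logistic regression, and for medians of smooth distributions, the error can be made $O(n^{-a})$ for any $a$. This remains possible when privacy noise dominates, with length close to $1/(n\varepsilon)$ (Corollary 1 and Proposition 3).

### 1.1 Related Work

Besides [3], private resampling methods include those of Covington et al. [5], Wang, Cheng and Awan [24], Dette and Graw [6], Shoham et al. [21] and Pandey et al. [15]. Chen, Cho and Awan [4] treat M-estimators through the exponential mechanism. These works address validity, privacy accounting, computation and length. To our knowledge, none proves a coverage rate faster than $n^{-1/2}$. Finite-sample guarantees exist for particular problems: conservative intervals for Gaussian means [11] and medians [8], and exact inference for binomial data [1].

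Several of our ingredients are borrowed.

- Splitting the data into blocks is the sample-and-aggregate method [14]. Clipping block estimates around a private pilot follows Smith [22].
- Cancelling bias across subsample sizes is the jackknife, in its higher-order split-sample form [16, 7].
- Random rounding to Bernoulli variables appears in Schlag's exact tests [19] and, under local privacy, in [26]. A noisy count gives an exact pivot, as in Awan and Slavković [1].
- Our aggregation step is a betting scheme [20, 25, 23] with a randomized final threshold [17]. It is a version of the Gaussian-efficient betting of Martinez-Taboada and Ramdas [12], who obtain valid and efficient non-private intervals for bounded means (see also [18, 13]). We claim no novelty for that idea, and we prove the triangular-array form that we need.

What we add is a private estimating function that is bounded, monotone, exactly unbiased and asymptotically free of information loss, together with a reduction that transfers its accuracy to general estimators.

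## 2 Preliminaries and notation

A mechanism $\mathcal M$ is $\varepsilon$-differentially private ($\varepsilon$-DP) if $\mathbb P(\mathcal M(x)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in O)$ for all measurable $O$ and all samples $x,x'$ that differ in one entry. We take $\varepsilon\le1$; for a larger budget, use $\varepsilon=1$. We rely on the following standard facts [9].

- Adding independent Laplace noise of scale at least $\Delta/\varepsilon$ to each coordinate of a vector with $\ell_1$-sensitivity $\Delta$ is $\varepsilon$-DP.
- Sampling $g$ with probability proportional to $\exp(\varepsilon\,\mathrm{score}(g)/2)$ is $\varepsilon$-DP if each score has sensitivity one.
- Post-processing and mixing over data-independent randomness preserve $\varepsilon$-DP. So does running $\varepsilon$-DP mechanisms, possibly adaptively, on fixed disjoint parts of the sample.

Our algorithms release *confidence bounds*, meaning a nondecreasing family $(Q_\gamma)_{0<\gamma<1}$ in $[-\infty,\infty)$. Their *coverage error* is

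$$\mathrm{err}(Q)=\sup_{0<\gamma<1}\big|\mathbb P(\theta\le Q_\gamma)-\gamma\big|.$$

The interval $C_\alpha=(Q_{\alpha/2},Q_{1-\alpha/2}]$ then has coverage within $2\,\mathrm{err}(Q)$ of $1-\alpha$. A coin toss between $\mathbb R$ and $\emptyset$ has perfect coverage, so we also require the bounds to be informative. We call them *efficient* if there are variables $W_n\to N(0,1)$ in distribution such that, for each $\gamma$,

$$Q_\gamma=\theta+\frac{\sigma}{\sqrt n}\big(W_n+z_\gamma+o_P(1)\big).\tag{2}$$

In that case $C_\alpha$ has length $2z_{1-\alpha/2}\,\sigma n^{-1/2}(1+o_P(1))$.

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\gamma=\Phi^{-1}(\gamma)$. The projection of $x$ onto $[-a,a]$ is $[x]_a$, and $\sup\emptyset=-\infty$. The letter $\zeta$ denotes an independent Laplace variable with density $e^{-|x|}/2$, and $C$ denotes a numerical constant. Constants in $O(\cdot)$ may depend on the estimation problem and on fixed exponents, but not on $n$ or $\varepsilon$. The notation $\widetilde O$ also hides a power of $\log n$ that depends only on $k$.

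## 3 Private confidence intervals

### 3.1 A private estimating function

Given $X_1,\dots,X_r\in[0,1]$, an integer $N\ge1$ and a scale $\lambda>0$, draw independent uniform variables $V_{il}$ on $[0,1]$ and set

$$S_l=\sum_{i=1}^r\mathbf 1\{V_{il}\le X_i\},\qquad T_l=S_l+\lambda\zeta_l,\qquad l=1,\dots,N.$$

For $u\in[0,1]$, let $F_u$ be the distribution function of $\mathrm{Bin}(r,u)+\lambda\zeta$, and define

$$\psi(u)=\frac1N\sum_{l=1}^NF_u(T_l)-\frac12.\tag{3}$$

One rounding gives an exact pivot but inflates the variance. Averaging over many roundings removes the inflation, and a large $\lambda$ makes the average nearly linear in the data.

**Lemma 1.** *The function $\psi$ is continuous and nonincreasing, and $|\psi|\le1/2$. Releasing it is $\varepsilon$-DP if $\lambda\ge N/\varepsilon$. If the $X_i$ are i.i.d. with mean $\mu$, then each $F_\mu(T_l)$ is uniform, so $\mathbb E\psi(\mu)=0$. If also $|u-\mu|\le r^{-1/2}$, then*

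$$4\lambda\psi(u)=\sum_{i=1}^r(X_i-u)+R,\qquad|\mathbb ER|\le\frac{Cr^{3/2}}{\lambda^2},\qquad\mathbb ER^2\le\frac{Cr^3}{\lambda^4}+\frac{4\lambda^2}{N}.$$

The proof is in Appendix A.1.

The case $r=n$, $N=1$, $\lambda=1/\varepsilon$ already gives exact, though inefficient, bounds in the manner of [1]. We call this procedure RoundOnce:

$$Q_\gamma=\sup\{u\in[0,1]:F_u(T_1)\ge1-\gamma\}.$$

By Lemma 1 it is $\varepsilon$-DP, and $\mathbb P(\mu\le Q_\gamma)=\mathbb P(F_\mu(T_1)\ge1-\gamma)=\gamma$.

The law $F_u$ has mean $nu$ and variance at most $v^2=n/4+2/\varepsilon^2$. By Chebyshev's inequality, $F_u(T_1)\ge1-\gamma$ when $nu\le T_1-v/\sqrt\gamma$, and $F_u(T_1)<1-\gamma$ when $nu>T_1+v/\sqrt{1-\gamma}$. Since $T_1-n\mu=O_P(v)$, RoundOnce satisfies, uniformly over distributions on $[0,1]$,

$$\max\{Q_\gamma,0\}-\mu=O_P\Big(\frac1{\sqrt n}+\frac1{n\varepsilon}\Big).\tag{4}$$

### 3.2 Aggregation by betting

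We next combine $K$ bounded variables into a number in $[0,1]$ that has a prescribed mean under the null hypothesis and asymptotically equals the indicator of a $z$-test.

Let $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=I(1)=0$, and let $a_j=\sqrt{1-j/K}$. For $\eta>0$ and $\xi_1,\dots,\xi_K\in[-\eta,\eta]$, define

$$p_0=\gamma,\qquad p_j=p_{j-1}+h_j(p_{j-1})\,\xi_j,\qquad h_j(p)=\min\Big\{\frac{I(p)}{a_{j-1}},\frac p\eta,\frac{1-p}\eta\Big\}.\tag{5}$$

**Lemma 2.**

*(a) The value $p_K$ lies in $[0,1]$. It is continuous in $(\gamma,\xi_1,\dots,\xi_K)$ and nondecreasing in each coordinate.*

*(b) If the $\xi_j$ are independent with mean zero, then $\mathbb Ep_K=\gamma$.*

*(c) Fix $\gamma$. For a triangular array with i.i.d. rows, suppose that $K\to\infty$, $\eta\to0$, $K\mathbb E\xi_1\to t\in\mathbb R$ and $K\mathbb E\xi_1^2\to1$. Then*

$$\mathbb E\Big|p_K-\mathbf 1\Big\{z_\gamma+\sum_{j\le K}\xi_j>0\Big\}\Big|\to0.$$

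The proof is in Appendix A.2.

### 3.3 Exact and efficient intervals for a mean

> **Algorithm 1 (ExactMean).** Input: $X_1,\dots,X_n\in[0,1]$ and $\varepsilon$.
>
> 1. Set $A=\lfloor(n\varepsilon^2/4)^{1/7}\rfloor$. If $A<2$, return RoundOnce.
> 2. Set $K=N=A^3$, $r=\lfloor n/(K+1)\rfloor$ and $\lambda=A\sqrt r$. Form disjoint batches $0,\dots,K$ of size $r$.
> 3. Let $\hat v$ be the unbiased sample variance of batch $0$. Set $\hat\sigma^2=\max\{\hat v+\zeta/(r\varepsilon),\,1/A\}$ and $\eta=2/(\hat\sigma\sqrt A)$.
> 4. For $j=1,\dots,K$, compute $\psi_j$ from batch $j$ by (3), and set $\xi_j(u)=2\eta\,\psi_j(u)$.
> 5. Let $p_K(\gamma,u)$ be the result of (5) with inputs $\xi_j(u)$. Draw $U$ uniformly from $[0,1]$ and return $Q_\gamma=\sup\{u\in[0,1]:p_K(\gamma,u)\ge U\}$.

**Theorem 1.** *ExactMean is $\varepsilon$-DP. For every $n$, every $\varepsilon$ and every distribution $P$ on $[0,1]$ with mean $\mu$,*

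$$\mathbb P(\mu\le Q_\gamma)=\gamma\quad\text{for all }\gamma\in(0,1).$$

*Let $\sigma^2$ be the variance of $P$. Along any sequence of triples $(n,\varepsilon,P)$ with $n\varepsilon^2\sigma^{14}\to\infty$, the bounds satisfy (2) with $\theta=\mu$ and $W_n=\sqrt n(\bar X_n-\mu)/\sigma$.*

*Proof.* Section 3.1 covers the case $A<2$, so let $A\ge2$.

*Privacy.* We have $r\ge n/(4A^3)\ge A^4/\varepsilon^2$, so $\lambda\ge N/\varepsilon$ and each $\psi_j$ is $\varepsilon$-DP. The statistic $\hat v=\frac1{r(r-1)}\sum_{i<i'}(X_i-X_{i'})^2$ has sensitivity at most $1/r$. The batches are disjoint, and the remaining steps are post-processing.

*Coverage.* By Lemmas 1 and 2(a), $p_K(\gamma,u)$ is nondecreasing in $\gamma$, and continuous and nonincreasing in $u$. Hence $Q_\gamma$ is nondecreasing in $\gamma$, and

$$u\le Q_\gamma\iff U\le p_K(\gamma,u)\qquad\text{for }u\in[0,1].\tag{6}$$

Given $\hat\sigma$, the variables $\xi_j(\mu)$ are independent with mean zero. Lemma 2(b) gives $\mathbb P(\mu\le Q_\gamma)=\mathbb Ep_K(\gamma,\mu)=\gamma$.

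*Efficiency.* The hypothesis implies $\omega:=A\sigma^2\to\infty$. We have $\operatorname{Var}\hat v\le\mathbb E(X_1-\mu)^4/r\le\sigma^2/r$ and $r\varepsilon\ge A$. Therefore

$$\mathbb E\big(\hat v+\zeta/(r\varepsilon)-\sigma^2\big)^2\le\sigma^4(\omega^{-1}+2\omega^{-2}).$$

Also $1/A=\sigma^2/\omega$, so $\hat\sigma/\sigma\to1$ in probability. Since $\hat\sigma$ is independent of the other batches, we may condition on it and treat it as a deterministic sequence with $\hat\sigma/\sigma\to1$. Then $\eta\to0$.

Fix $t\in\mathbb R$ and put $u=\mu+t\sigma/\sqrt{Kr}$. Eventually $|u-\mu|\le r^{-1/2}$. Eventually also $u\in[0,1]$, because $\min\{\mu,1-\mu\}\ge\sigma^2$ and $\sigma\sqrt{Kr}\to\infty$. Since $2\eta=4\lambda/(\hat\sigma\sqrt{Kr})$, Lemma 1 gives

$$\frac{\hat\sigma}{\sigma}\,\xi_j(u)=\frac1{\sigma\sqrt{Kr}}\sum_{i\in\text{batch }j}(X_i-\mu)-\frac tK+R_j',$$

where the $R'_j$ are i.i.d. and satisfy

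$$K|\mathbb ER'_j|\le\frac{C\sqrt K}{A^2\sigma}=\frac C{\sqrt\omega},\qquad K\,\mathbb E(R'_j)^2\le\frac{C}{A^4\sigma^2}+\frac{4}{A\sigma^2}\to0.$$

Thus $K\mathbb E\xi_1(u)\to-t$ and $K\mathbb E\xi_1(u)^2\to1$. Because $Kr/n\to1$, we also have $\sum_j\xi_j(u)=W_n-t+o_P(1)$. Lindeberg's theorem gives $W_n\to N(0,1)$, as $\sigma\sqrt n\to\infty$.

By Lemma 2(c) and (6), the events

$$\big\{t\le\sqrt{Kr}\,(Q_\gamma-\mu)/\sigma\big\}\qquad\text{and}\qquad\{t<W_n+z_\gamma\}$$

differ with probability tending to zero. The same holds simultaneously for all $t$ in any finite grid. Since $W_n$ is tight, taking the grid arbitrarily wide and fine yields $\sqrt{Kr}(Q_\gamma-\mu)/\sigma=W_n+z_\gamma+o_P(1)$, which gives (2). ∎

Exactness over all distributions also controls the effect of a small bias.

**Lemma 3.** *Run ExactMean or RoundOnce on $s$ i.i.d. observations from a law $P$ on $[0,1]$ with mean $\mu$ and variance $\tau^2>0$. If $|u-\mu|\le\tau^2$, then for all $\gamma$,*

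$$|\mathbb P(u\le Q_\gamma)-\gamma|\le\sqrt{s/2}\;|u-\mu|/\tau.$$

*Proof.* Define $P'$ by $dP'/dP(x)=1+(u-\mu)(x-\mu)/\tau^2\ge0$. This is a probability law on $[0,1]$ with mean $u$, so under $P'$ the event $\{u\le Q_\gamma\}$ has probability $\gamma$. Moreover $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)=(u-\mu)^2/\tau^2$. Apply Pinsker's inequality to the $s$-fold products. ∎

### 3.4 Intervals for a general estimator

For a general estimator, we turn each block of data into one bounded observation whose mean is very close to $\theta$. Given integers $k\ge1$ and $q\ge2$, define weights $w_0,\dots,w_k$ by

$$\sum_{i=0}^kw_ix^i=\prod_{j=1}^k\frac{1-q^{-(j+1)/2}x}{1-q^{-(j+1)/2}}.\tag{7}$$

We let $q$ grow slowly with $n$, so that extrapolation does not increase the limiting variance.

> **Algorithm 2 (Extrapolate).** Input: $X_1,\dots,X_n$, an estimator $\hat\theta$, an order $k$, an even subsample size $m$, and $\varepsilon$.
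>
> 1. Set $q=\lceil\log n\rceil$, $M=q^km$, $b=m^{-1/2}\log^2n$ and $B=b\sum_i|w_i|$. Set $s_0=\lceil\varepsilon^{-1}\log^2n\rceil$ and $s=\lfloor(n-s_0m)/M\rfloor$. We assume $n\ge3$ and $s\ge1$.
> 2. Evaluate $\hat\theta$ on $s_0$ disjoint pilot subsamples of size $m$. Let $\mathrm{score}(g)$ be the number of these estimates within $b/4$ of $g$. Draw $c$ from $\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$ with probability proportional to $\exp(\varepsilon\,\mathrm{score}(c)/2)$.
> 3. Form $s$ disjoint blocks of size $M$ from the remaining data. For each block $l$ and each $i=0,\dots,k$, split the block into $q^i$ pieces of size $m_i=M/q^i$. Let $Y_{li}$ be the average of $c+[\hat\theta-c]_b$ over these pieces, and set $Y_l=\sum_iw_iY_{li}$.
> 4. Run ExactMean on $Y'_l=\frac12+(Y_l-c)/(2B)$, $l=1,\dots,s$, to obtain $Q'_\gamma$. Return $Q_\gamma=c+2B(Q'_\gamma-\frac12)$.

The algorithm is $\varepsilon$-DP for any estimator. A pilot observation changes each score by at most one. Given $c$, any other observation affects at most one $Y'_l$, and every $Y'_l$ lies in $[0,1]$ on every data set. The same argument applies with RoundOnce in step 4.

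## 4 Validity and asymptotic rates

### 4.1 Edgeworth expansions and bias

Write $Z_m=\sqrt m(\hat\theta_m-\theta)/\sigma$, where $\sigma>0$. The estimator has an *Edgeworth expansion of order $k$* if there are polynomials $e_j$ such that, uniformly in $t$,

$$\mathbb P(Z_m\le t)=\Phi(t)+\sum_{j=1}^km^{-j/2}e_j(t)\phi(t)+O(m^{-(k+1)/2}).\tag{8}$$

Up to the sign of $Z_m$, this is the population expansion assumed in [3], where $k=1$ is used to prove (1). We need only the following weaker condition.

**Assumption $\mathrm A_k$.** There are constants $d_1,\dots,d_k$ such that, as $m\to\infty$ through even integers,

- (i) $\mathbb P(|Z_m|>\log m)=O(m^{-(k+1)/2}\log m)$;
- (ii) $\mathbb E\,[Z_m]_{\log m}=\sum_{j=1}^kd_jm^{-j/2}+O(m^{-(k+1)/2}\log m)$;
- (iii) $\mathbb E\big([Z_m]_{\log m}^2\big)\to1$.

The algorithm does not need to know $\sigma$ or the $d_j$.

**Proposition 1.** *The expansion (8) implies Assumption $\mathrm A_k$.*

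*Proof.* Put $a=\log m$. On $|t|\ge a$, any polynomial times $\phi(t)$ is smaller than every power of $1/m$, both pointwise and in integral. This gives (i). For (ii), substitute (8) into

$$\mathbb E\,[Z_m]_a=a-\int_{-a}^a\mathbb P(Z_m\le t)\,dt,$$

use $\int_{-a}^a\Phi=a$, and take $d_j=-\int_{\mathbb R}e_j\phi$. For (iii), $\mathbb E([Z_m]_a^2)=\int_0^a2t\,\mathbb P(|Z_m|>t)\,dt=1+O(m^{-1/2}\log^2m)$. ∎

For the rest of this section, the subsample size satisfies, for some fixed $\kappa>0$,

$$n^\kappa\le m\le n\varepsilon/\log^{k+3}n.\tag{9}$$

This implies $sM/n\to1$ and $s\varepsilon\to\infty$. Call the pilot $c$ *good* if $|c-\theta|\le b/2$.

**Lemma 4.** *Under Assumption $\mathrm A_k$ and (9), the pilot is good with probability $1-O(n^{-a})$ for every $a$. Given $c$, the $Y_l$ are i.i.d., and uniformly over good $c$,*

$$\mathbb E[Y_l\mid c]-\theta=O\big(m^{-(k+2)/2}\log^3n\big),\qquad\operatorname{Var}(Y_l\mid c)=\frac{\sigma^2}M(1+o(1)).$$

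The proof is in Appendix B.1.

### 4.2 Higher-order coverage

**Proposition 2.** *Under Assumption $\mathrm A_k$ and (9), with either ExactMean or RoundOnce in step 4, Algorithm 2 satisfies*

$$\mathrm{err}(Q)=O\big(\sqrt n\;m^{-(k+2)/2}\log^3n\big).$$

*Proof.* Condition on a good $c$. Let $\mu'$ and $\tau^2$ be the mean and variance of $Y_1'$, and put $\theta'=\frac12+(\theta-c)/(2B)$. Then $\theta\le Q_\gamma$ if and only if $\theta'\le Q'_\gamma$. Since $B\asymp b$, Lemma 4 gives

$$\tau\asymp\frac1{b\sqrt M}\asymp(\log n)^{-(k+4)/2},\qquad|\theta'-\mu'|=O(m^{-(k+1)/2}\log n).\tag{10}$$

As $m\ge n^\kappa$, eventually $|\theta'-\mu'|\le\tau^2$. Lemma 3 then yields, for all $\gamma$,

$$|\mathbb P(\theta\le Q_\gamma\mid c)-\gamma|\le\sqrt{\frac s2}\,\frac{|\mathbb E[Y_1\mid c]-\theta|}{\operatorname{Var}(Y_1\mid c)^{1/2}}=O\big(\sqrt{sM}\;m^{-(k+2)/2}\log^3n\big).$$

Finally, $sM\le n$, and the probability of a bad pilot is of smaller order than this bound. ∎

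Taking $m$ nearly as large as Theorem 1 permits gives the main result.

**Theorem 2.** *Fix $k\ge1$. Suppose the estimator has an Edgeworth expansion of order $k$, or more generally satisfies Assumption $\mathrm A_k$. Let $n^{-\beta}\le\varepsilon\le1$ for some fixed $\beta<\frac{k+1}{2k+4}$. Then Algorithm 2 with $m=2\lfloor n\varepsilon^2/\log^{8k+29}n\rfloor$ is $\varepsilon$-DP, is efficient in the sense of (2), and satisfies*

$$\sup_{0<\gamma<1}\big|\mathbb P(\theta\le Q_\gamma)-\gamma\big|=\widetilde O\Big(\frac1{\varepsilon^{k+2}\,n^{(k+1)/2}}\Big).$$

*In particular, for fixed $\varepsilon$,*

$$\mathbb P(\theta\in C_\alpha)=1-\alpha+\widetilde O\big(n^{-(k+1)/2}\big),\qquad\operatorname{length}(C_\alpha)=\frac{2z_{1-\alpha/2}\,\sigma}{\sqrt n}(1+o_P(1)).$$

*Proof.* Privacy was shown in Section 3.4. Since $\beta<1/2$, condition (9) holds for large $n$, and Proposition 2 gives the coverage bound.

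For efficiency, condition on any deterministic sequence of good pilots. By (10),

$$s\varepsilon^2\tau^{14}\asymp\frac{n\varepsilon^2}{m\log^{8k+28}n}\to\infty.$$

So Theorem 1 applies to the $Y'_l$. Undoing the rescaling, and using Lemma 4 and $sM/n\to1$, gives

$$Q_\gamma=\bar Y+\frac\sigma{\sqrt n}(z_\gamma+o_P(1)),\qquad\frac{\sqrt n}\sigma\big(\bar Y-\mathbb E[Y_1\mid c]\big)\to N(0,1).\tag{11}$$

The restriction on $\beta$ ensures $\sqrt n(\mathbb E[Y_1\mid c]-\theta)\to0$. Hence (2) holds conditionally, with $W_n=\sqrt n(\bar Y-\theta)/\sigma$. The sequence of good pilots was arbitrary, so the convergence is uniform over good pilots. It therefore holds unconditionally. ∎

With $k=1$ and fixed $\varepsilon$, the error is $\widetilde O(1/n)$ in place of (1). In general the bound is polynomially smaller than (1) whenever $\beta<k/(2k+2)$. When expansions of all orders are available, we can also treat much smaller privacy budgets.

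**Corollary 1.** *Suppose Assumption $\mathrm A_k$ holds for every $k$. Let $a>0$ and $n^{-\beta}\le\varepsilon\le1$.*

*(a) If $\beta<1/2$, there are efficient $\varepsilon$-DP bounds with $\mathrm{err}(Q)=O(n^{-a})$.*

*(b) If $\beta<1$ and $0<\kappa<1-\beta$, there are $\varepsilon$-DP bounds with $\mathrm{err}(Q)=O(n^{-a})$ and, for each $\gamma$,*

$$Q_\gamma-\theta=\widetilde O_P\Big(\frac1{\sqrt n}+\frac{n^{\kappa/2}}{n\varepsilon}\Big).$$

*Proof.* For (a), the bound in Theorem 2 is $\widetilde O(n^{1/2-(k+2)(1/2-\beta)})$, so take $k$ large.

For (b), use RoundOnce in step 4, with $m=2\lceil n^\kappa\rceil$ and $\kappa(k+2)>2a+1$. Proposition 2 gives the coverage error. Given a good pilot, $\theta'\ge1/4$, so eventually $\mu'\ge1/5$. Since $s\varepsilon\to\infty$, (4) gives $Q'_\gamma-\mu'=O_P(s^{-1/2}+(s\varepsilon)^{-1})$. Now multiply by $2B=\widetilde O(m^{-1/2})$ and use $1/s=\widetilde O(m/n)$. The bias is $o(n^{-1/2})$ by Lemma 4. ∎

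### 4.3 Empirical risk minimization and medians

Expansion (8) typically fails for lattice data, but Assumption $\mathrm A_k$ needs no condition of Cramér's type.

**Proposition 3.** *Assumption $\mathrm A_k$ holds in each of the following settings.*

*(a) The loss $\ell_\vartheta(x)$ is convex in $\vartheta\in\mathbb R^d$. The population risk has a minimizer $\vartheta^*$ with Hessian $H\succ0$. On a ball around $\vartheta^*$, the derivatives of $\ell_\vartheta(x)$ of orders $1,\dots,k+4$ are continuous and bounded uniformly in $x$. The target is $\theta=\vartheta_1^*$, and*

$$\sigma^2=\big(H^{-1}\operatorname{Cov}(\nabla\ell_{\vartheta^*}(X))H^{-1}\big)_{11}>0.$$

*The estimator is the first coordinate of an empirical risk minimizer, or zero if none exists.*

*(b) The distribution function $F$ is $C^{k+3}$ near $\theta$, with $F(\theta)=1/2$ and $F'(\theta)>0$. The estimator is the order statistic $X_{(m/2)}$, and $\sigma=1/(2F'(\theta))$.*

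The proof is in Appendix B.2.

**Example.** The experiments in [3] concern a bounded mean, the median of a truncated Gaussian, and a logistic regression coefficient with bounded covariates. For the mean, Theorem 1 gives zero coverage error. The median satisfies Proposition 3(b) for every $k$. The logistic loss has bounded derivatives of every positive order, so under the nondegeneracy conditions in (a) it qualifies for every $k$, even with discrete covariates or a misspecified model. In the last two cases, Corollary 1 gives efficient intervals with coverage error $O(n^{-a})$ for any prescribed $a$.

### 4.4 Optimality of the exponent

Let $\mathcal P_k$ be the class of problems $(P,\theta,(\hat\theta_m)_{m\ge1})$ with $|\theta|\le1$ and

$$\sup_t\big|\mathbb P(\sqrt m(\hat\theta_m-\theta)\le t)-\Phi(t)\big|\le m^{-(k+1)/2}\quad\text{for all }m.$$

The proof of the coverage bound depends on the problem only through $\sigma$, a bound on $|\theta|$, and the polynomials and remainder in (8). That bound is therefore uniform over $\mathcal P_k$.

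Call a procedure *black-box* if it accesses the estimator only by evaluating it on data sets of size at most $n$. Such data sets may include bootstrap resamples.

**Proposition 4.** *Fix $\gamma$, and let $Q_\gamma$ come from a black-box procedure, private or not. Suppose that $\sqrt n(Q_\gamma-\bar X_n)\to z_\gamma$ in probability when the data are $N(0,1)$ and the estimator is the sample mean. Then*

$$\liminf_{n\to\infty}\;n^{(k+1)/2}\sup_{\mathcal P_k}|\mathbb P(\theta\le Q_\gamma)-\gamma|\ge\phi(z_\gamma)/2.$$

*Proof.* Put $\delta=n^{-(k+2)/2}$ and consider two problems, both with $\theta=0$. In the first, $P=N(0,1)$ and $\hat\theta_m=\bar X_m$. In the second, $P=N(\delta,1)$ and $\hat\theta_m=\bar X_m-\delta\,\mathbf 1\{m>n\}$. Both lie in $\mathcal P_k$, because $\sqrt m\,\delta\le m^{-(k+1)/2}$ for $m\le n$.

The two estimators agree on all permitted queries. Hence $E=\{Q_\gamma\ge0\}$ is the same event, in terms of the data and the internal randomness, in both problems. With $W=\sqrt n\bar X_n$ and $h=\sqrt n\,\delta=n^{-(k+1)/2}$,

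$$\mathbb P_\delta(E)-\mathbb P_0(E)=\mathbb E_0\big[\mathbf 1_E(e^{hW-h^2/2}-1)\big]=h\,\mathbb E_0[W\mathbf 1_E]+O(h^2).$$

By hypothesis, $\mathbb E_0[W\mathbf 1_E]\to\mathbb E_0[W\mathbf 1\{W\ge-z_\gamma\}]=\phi(z_\gamma)$. So one of the two probabilities is at distance at least $(\phi(z_\gamma)/2-o(1))h$ from $\gamma$. ∎

The procedure of Theorem 2 meets this hypothesis. For Gaussian sample means and a good pilot, the probability that any piece is clipped is at most $2(k+1)n\exp(-\log^4n/8)$. Without clipping, $\bar Y$ is the mean of $sM=n(1-o(1))$ observations, and (11) applies.

## 5 Discussion and conclusions

For fixed $\varepsilon$, private intervals of the non-private length can have coverage error as small, up to logarithms, as the remainder in the estimator's Edgeworth expansion. No efficient black-box procedure has a better worst-case exponent, even without privacy. This answers the question of higher-order accuracy raised in [3], although with a different algorithm: we do not show that the little-bootstrap procedures themselves are higher-order accurate.

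The results have limits.

- They concern real parameters, and the intervals are not centered at a private estimator supplied by the user.
- The length guarantee is first-order and holds in probability.
- The powers of $\log n$ in Theorem 2 and of $\sigma$ in Theorem 1 are large and unoptimized. We make no claim about performance at practical sample sizes.
- If only a first-order expansion is available and $\varepsilon\le n^{-1/4}$, then (1) remains the better bound, under its additional assumptions.

The best joint dependence on $k$ and $\varepsilon$ remains open.

## A Proofs related to the mean

### A.1 Proof of Lemma 1

The law $\mathrm{Bin}(r,u)$ is continuous and stochastically increasing in $u$, which gives the first assertions. Given the $V_{il}$, the vector $(S_1,\dots,S_N)$ has $\ell_1$-sensitivity at most $N$, which gives privacy. Unconditionally $S_l\sim\mathrm{Bin}(r,\mu)$, so $T_l$ has the continuous distribution function $F_\mu$, and $F_\mu(T_l)$ is uniform.

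The difference $\zeta'-\zeta$ of two independent Laplace variables has density $(1+|x|)e^{-|x|}/4$. Put $G(x)=\mathbb P(\zeta'-\zeta\le x)-\frac12$. Since $0\le1-(1+|x|)e^{-|x|}\le x^2/2$, we have $|4G(x)-x|\le|x|^3/6$.

Let $S'\sim\mathrm{Bin}(r,u)$ be independent of everything else, and set $D=S_1-S'$. Writing $X=(X_1,\dots,X_r)$,

$$\mathbb E[\psi(u)\mid X]=\mathbb E[G(D/\lambda)\mid X],\qquad\mathbb E[D\mid X]=\sum_i(X_i-u).$$

Therefore $|\mathbb E[R\mid X]|\le\mathbb E[|D|^3\mid X]/(6\lambda^2)$.

The variable $D$ is a sum of $r$ independent terms in $[-1,1]$, and $|\mathbb ED|\le\sqrt r$. Hoeffding's inequality gives $\mathbb ED^6\le Cr^3$. Hence $\mathbb E\big(\mathbb E[R\mid X]^2\big)\le Cr^3/\lambda^4$, which also bounds $|\mathbb ER|^2$.

Given $X$, the quantity $\psi(u)+\frac12$ is an average of $N$ independent variables in $[0,1]$. So $\operatorname{Var}(R\mid X)\le16\lambda^2/(4N)$. Adding the last two bounds gives the claim for $\mathbb ER^2$. ∎

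### A.2 Proof of Lemma 2

Since $I'=-\Phi^{-1}$, the function $I$ is concave, and so is $h_j$. A concave function with $0\le h_j(p)\le\min\{p,1-p\}/\eta$ is $1/\eta$-Lipschitz on $[0,1]$. For $|\xi|\le\eta$, the map $p\mapsto p+h_j(p)\xi$ is therefore nondecreasing, and it fixes $0$ and $1$. It is also nondecreasing in $\xi$. Induction gives (a). Under the hypothesis of (b), $(p_j)$ is a martingale, which gives (b).

For (c), write $\Sigma_j=z_\gamma+\sum_{i\le j}\xi_i$. Fix $\delta\in(0,1/2)$ and let $J=\lfloor(1-\delta)K\rfloor$, so that $a_j^2\ge\delta$ for $j\le J$. Put $x_j=a_j\Phi^{-1}(p_j)$ for $j\le J$, and note that $x_0=\Sigma_0$.

*Step 1: $x_J-\Sigma_J\to0$ in probability.* Fix $L>|z_\gamma|+1$. Let $\nu$ be the first $j\le J$ with $|x_j|>L$, or $J$ if there is none. Constants in this step may depend on $L$ and $\delta$.

For $1\le j\le\nu$, the number $y=\Phi^{-1}(p_{j-1})$ satisfies $|y|\le L/\sqrt\delta$. Once $\eta$ is small, the first term attains the minimum in (5), and $p_j=\Phi(y)+\phi(y)\xi_j/a_{j-1}$ lies in a fixed compact subset of $(0,1)$. Taylor's theorem gives

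$$\Phi^{-1}(p_j)=y+\frac{\xi_j}{a_{j-1}}+\frac{y\,\xi_j^2}{2a_{j-1}^2}+O(|\xi_j|^3),\qquad a_j=a_{j-1}\Big(1-\frac1{2Ka_{j-1}^2}+O(K^{-2})\Big).$$

Multiplying these,

$$x_j-x_{j-1}=\xi_j+\frac{x_{j-1}}{2a_{j-1}^2}\Big(\xi_j^2-\frac1K\Big)+O\Big(\eta\xi_j^2+\frac\eta K+\frac1{K^2}\Big).$$

The absolute remainders have total expectation $O(\eta+1/K)$.

The coefficients $\mathbf 1\{j\le\nu\}\,x_{j-1}/(2a_{j-1}^2)$ are predictable and bounded. Split $\xi_j^2-1/K$ into $\xi_j^2-\mathbb E\xi_j^2$ and $\mathbb E\xi_j^2-1/K$. The first part produces a martingale with variance $O(K\mathbb E\xi_1^4)=O(\eta^2)$. The second contributes $O(|K\mathbb E\xi_1^2-1|)$ in total. Doob's inequality now gives $\max_{j\le\nu}|x_j-\Sigma_j|\to0$ in probability.

It follows that

$$\limsup\mathbb P(\nu<J)\le\limsup\mathbb P\Big(\max_{j\le K}|\Sigma_j|>L-1\Big).$$

By Kolmogorov's inequality, the right side tends to zero as $L\to\infty$. This proves Step 1, and hence $p_J=\Phi(\Sigma_J/\sqrt\delta)+o_P(1)$.

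*Step 2: the last $K-J$ rounds.* Since $0\le h_j\le1/a_{j-1}$,

$$\big|\mathbb E[p_K-p_J\mid\xi_1,\dots,\xi_J]\big|\le|\mathbb E\xi_1|\sum_{j>J}\frac1{a_{j-1}}\le2|\mathbb E\xi_1|\sqrt{K(K-J)}\to2|t|\sqrt\delta.$$

Let $D_j=\mathbf 1\{\Sigma_j>0\}$. For $p\in[0,1]$, the quantity $|p-D_J|=D_J+(1-2D_J)p$ is affine in $p$. Therefore

$$\mathbb E|p_K-D_K|\le\mathbb E|p_J-D_J|+\mathbb P(D_J\ne D_K)+2|t|\sqrt\delta+o(1).$$

By Lindeberg's theorem, $(\Sigma_J,\Sigma_K)$ converges in law to $(\Gamma_{1-\delta},\Gamma_1)$, where $\Gamma$ is a Brownian motion with drift $t$ started at $z_\gamma$. Using Step 1,

$$\limsup\mathbb E|p_K-D_K|\le\mathbb E\,\Phi\big(-|\Gamma_{1-\delta}|/\sqrt\delta\big)+\mathbb P(\Gamma_{1-\delta}\Gamma_1<0)+2|t|\sqrt\delta.$$

The right side tends to zero as $\delta\to0$. ∎

## B Proofs related to general estimators

### B.1 Proof of Lemma 4

Take $n$ so large that $|\theta|\le n$, $1/n\le b/8$ and $\sigma m^{-1/2}\log n\le b/8$.

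*The pilot.* By part (i) of the assumption, for large $n$ each pilot estimate is within $b/8$ of $\theta$ with probability at least $7/8$. By Hoeffding's inequality, at least $3s_0/4$ of them are, except with probability $e^{-s_0/32}$.

On this event, the grid point nearest $\theta$ has score at least $3s_0/4$, while every point farther than $b/2$ from $\theta$ has score at most $s_0/4$. Thus

$$\mathbb P(c\text{ is not good})\le e^{-s_0/32}+(2n^2+1)e^{-\varepsilon s_0/4}.$$

Since $s_0\ge\varepsilon s_0\ge\log^2n$, this is $O(n^{-a})$ for every $a$.

*One piece.* Fix a good $c$. The blocks are independent of $c$ and of one another, so the $Y_l$ are i.i.d. For a piece of size $m_i\in[m,n]$, compare

$$\theta^c=c+[\hat\theta_{m_i}-c]_b\qquad\text{and}\qquad\theta^\circ=\theta+\sigma m_i^{-1/2}[Z_{m_i}]_{\log m_i}.$$

Both lie in $[c-b,c+b]$, and both equal $\hat\theta_{m_i}$ when $|Z_{m_i}|\le\log m_i$. Put $\pi_n=m^{-(k+1)/2}\log n$. Part (i) gives

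$$\mathbb E|\theta^c-\theta^\circ|=O(b\pi_n),\qquad\mathbb E|\theta^c-\theta^\circ|^2=O(b^2\pi_n)=o(1/M).$$

The last equality uses $b^2M=q^k\log^4n$ and $m\ge n^\kappa$. The variable $Y_{li}$ averages $M/m_i$ independent copies of $\theta^c$. So parts (ii) and (iii) give

$$\mathbb EY_{li}=\theta+\sigma\sum_{j=1}^kd_j\,m_i^{-(j+1)/2}+O(b\pi_n),\qquad\operatorname{Var}Y_{li}=\frac{\sigma^2}M(1+o(1)).$$

*Extrapolation.* Evaluating (7) at $x=1$ and at $x=q^{(j+1)/2}$ shows that

$$\sum_iw_i=1,\qquad\sum_iw_i\,m_i^{-(j+1)/2}=0\quad\text{for }j=1,\dots,k.$$

Expanding the product in (7) shows that $w_0=1+O(1/q)$ and $\sum_{i\ge1}|w_i|=O(1/q)$. Hence $\mathbb EY_l-\theta=O(b\pi_n)=O(m^{-(k+2)/2}\log^3n)$.

By Minkowski's inequality, the standard deviations of $Y_l$ and $Y_{l0}$ differ by $O(q^{-1}M^{-1/2})$, which gives the variance. None of the bounds depends on the good pilot $c$. ∎

### B.2 Proof of Proposition 3

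We use a stochastic expansion in the classical style of [2]. Put $\rho=m^{-1/2}\log^{3/4}m$. In each setting we find uniformly bounded random vectors $\Delta_m$ of fixed dimension, and a function $g$ that is $C^{k+3}$ near zero with $g(0)=0$, such that:

1. $\mathbb P(\|\Delta_m\|>\rho)=O(m^{-a})$ for every $a$;
2. every mixed moment of $\Delta_m$ is a rational function of $m$;
3. on $\{\|\Delta_m\|\le\rho\}$, we have $\hat\theta_m-\theta=g(\Delta_m)+O(\rho^{k+3})$, with a deterministic constant;
4. $m\,\mathbb E\langle\nabla g(0),\Delta_m\rangle^2\to\sigma^2$.

*These properties imply $\mathrm A_k$.* In property 3 we may replace $g$ by its Taylor polynomial $\tilde g$ of degree $k+2$. On $\{\|\Delta_m\|\le\rho\}$ we have $|Z_m|=O(\log^{3/4}m)$, which is at most $\log m$ for large $m$. This gives (i).

The complementary event contributes less than any power of $1/m$ to the expectations below. Therefore

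$$\mathbb E\,[Z_m]_{\log m}=\frac{\sqrt m}\sigma\,\mathbb E\tilde g(\Delta_m)+O(\sqrt m\,\rho^{k+3}),$$

and the remainder is $o(m^{-(k+1)/2})$. The quantity $\mathbb E\tilde g(\Delta_m)$ is rational in $m$ and tends to zero, so it has an expansion in positive powers of $1/m$. This gives (ii).

Finally, $\sigma Z_m=\sqrt m\langle\nabla g(0),\Delta_m\rangle+O(\sqrt m\rho^2)$ on $\{\|\Delta_m\|\le\rho\}$, so property 4 gives (iii).

*Setting (a).* Let $V(x)=(\nabla^i\ell_{\vartheta^*}(x))_{i=1}^{k+3}$ and $\Delta_m=\frac1m\sum_{j\le m}V(X_j)-\mathbb EV$. Property 1 follows from Hoeffding's inequality. Property 2 holds because moments of a centered sample mean are polynomials in $1/m$.

Define the polynomial map

$$\Psi(v,y)=\sum_{i=0}^{k+2}\frac1{i!}\,v_{i+1}[y^{\otimes i}]\in\mathbb R^d.$$

Then $\Psi(\mathbb EV,0)=0$ and $\partial_y\Psi(\mathbb EV,0)=H$. The implicit function theorem gives a smooth function $y(\Delta)$ near zero with $y(0)=0$ and $\Psi(\mathbb EV+\Delta,y(\Delta))=0$. Its derivative at zero applies $-H^{-1}$ to the gradient component of $\Delta$. Taking $g=y_1$ gives property 4.

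On $\{\|\Delta_m\|\le\rho\}$ we have $y(\Delta_m)=O(\rho)$. By Taylor's theorem, the empirical risk has gradient $O(\rho^{k+3})$ at $\vartheta^*+y(\Delta_m)$. For large $m$, its Hessian is at least $H/2$ on a fixed ball around $\vartheta^*$, because third derivatives are bounded.

So for a large enough constant $C'$, the empirical risk on the sphere of radius $C'\rho^{k+3}$ around $\vartheta^*+y(\Delta_m)$ exceeds its value at the center. By convexity, a minimizer exists and all minimizers lie inside this sphere. This is property 3.

*Setting (b).* Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform. Take $\Delta_m=U_{(m/2)}-\frac12$ and $g(x)=F^{-1}(\frac12+x)-\theta$. Property 3 holds with no remainder. Hoeffding's inequality for binomial counts gives $\mathbb P(|\Delta_m|>\rho)\le2e^{-2m\rho^2}$, which is property 1.

Since $U_{(m/2)}\sim\mathrm{Beta}(m/2,m/2+1)$,

$$\mathbb EU_{(m/2)}^j=\prod_{i=0}^{j-1}\frac{m/2+i}{m+1+i}.$$

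This gives property 2 and $m\,\mathbb E\Delta_m^2\to1/4$. As $g'(0)=1/F'(\theta)$, property 4 follows. ∎
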